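\documentclass[12pt]{article}

\usepackage{mathtools}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\R{\mathbb{R}}
\newcommand\abs[1]{|#1|}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand\norm[1]{\|#1\|}
\newcommand\set[1]{\{#1\}}
\newcommand\eps{\varepsilon}
\newcommand\ee{\mathbf{e}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{Pointwise H\"older exponents of the steepest descent direction
  for vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For objectives with Lipschitz gradients, the multiobjective steepest
  descent direction is locally H\"older continuous with optimal exponent
  $1/2$. We determine how far this exponent can be improved when one of
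  the two points being compared is held fixed, allowing general ordering
  cones. We construct a cone in $\R^5$ and a cone-convex $C^2$ objective of
  two variables whose direction has exponent $1/2$ at \emph{every} point.
  For cones of dimension at most four, the direction of a $C^2$ objective
  is differentiable on a dense set. For $C^{2,\alpha}$ objectives we find
  the largest possible Hausdorff dimension, over all cones, of the set
  where the exponent is at most a given number. We also compute the best
  pointwise exponent that a fixed cone guarantees for all objectives with
  Lipschitz derivative. A pointwise Lipschitz bound is guaranteed exactly
  by the polyhedral cones; the exponent is $2/3$ for nonpolyhedral Lorentz
  cones and $2^{k-1}/(2^k-1)$ for the $k\times k$ semidefinite cone.
\end{abstract}

\section{Introduction}

A vector optimization problem asks for the minimal values of a map
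$f:\Omega\subseteq\R^n\to\R^m$ in the order induced by a closed convex
cone $K$. Multiobjective optimization (MO) is the case of the nonnegative
orthant. Other cones are also natural: a symmetric matrix, for instance,
is usually minimized in the semidefinite order.

Many descent methods for these problems are built on the \emph{steepest
descent direction} $\Lambda f$. It is due to Mukai~\cite{Mukai} and to
Fliege and Svaiter~\cite{FS} for MO, and to Gra\~na Drummond and
Svaiter~\cite{GS} for general cones. Svaiter~\cite{Svaiter} proved that in
MO, for Lipschitz continuous gradients, $\Lambda f$ is locally H\"older
continuous with exponent $1/2$, and that no larger exponent is valid.
H\"older continuity and the failure of Lipschitz continuity had also been
noticed in the study of the associated flow; see~\cite{AG} and
\cite[Example~3]{AGG}. Chen, Fernando, Ying and Chen~\cite{CFYC} obtained
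the square root estimate with the matrix of gradients as the variable.
Recently Huang and Chen~\cite{HC} showed that this version is sharp too,
and that it becomes a Lipschitz estimate when the gradients are uniformly
affinely independent. Square root estimates for projections onto moving
convex sets go back at least to Daniel~\cite{Daniel}.

Our starting point is a feature of the example in~\cite{Svaiter}. It
compares two points which \emph{both} move towards a singular point, and
at that point itself the direction satisfies a Lipschitz bound. So the
example leaves open whether
\[
  \norm{\Lambda f(y)-\Lambda f(x)}=O(\norm{y-x}^\eta)\qquad(y\to x)
\]
holds with some $\eta>1/2$ at every fixed $x$, at almost every $x$, or at
least at one $x$. We will see that in MO it holds everywhere with
$\eta=1$. Our main result is that for general cones even the weakest of
these improvements is false. There are a cone $K\subset\R^5$ and a
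$K$-convex $C^2$ map of two variables for which the estimate fails at
every point, for every $\eta>1/2$ (Theorem~\ref{th:example}). In
particular, this steepest descent direction is nowhere differentiable. The
cone is built together with the objective, and it cannot be
semialgebraic. Both dimensions are minimal: if $m\leq4$ or $n=1$, the
direction of a $C^2$ map is differentiable on a dense set
(Theorem~\ref{th:low}).

Additional smoothness improves the exponent at most points. If $f$ is of
class $C^{2,\alpha}$, $0<\alpha\leq1$, and
$1/2\leq\beta\leq(1+\alpha)/2$, then the points with exponent at most
$\beta$ form a set of Hausdorff dimension at most $n-1+(2\beta-1)/\alpha$
(Theorem~\ref{th:dim}). For each $\alpha$ and each $n\geq2$, our
construction attains this bound for all such $\beta$ at once. Lastly, we
show that a fixed cone guarantees the exponent $1/(2-\gamma)$,
$0<\gamma\leq1$, at all points and for all objectives with locally
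Lipschitz derivative if and only if the affine sections of the base of its
dual have error bounds of order $\gamma$ (Theorem~\ref{th:cone}). The
values for polyhedral, Lorentz and semidefinite cones follow.

Deducing H\"older stability of minimizers from growth conditions or error
bounds is standard in perturbation analysis~\cite{BS,KK}, and the
sufficiency part of Theorem~\ref{th:cone} is an argument of this kind. The
point of that theorem is its converse, which needs only $K$-convex
quadratic objectives. It is also known that the projection onto a fixed
convex set can lack directional derivatives at a point~\cite{Shapiro}, but
such a projection is Lipschitz and so is differentiable almost everywhere.

\section{Basic Definitions and Results}
\label{sec:basic}

Our standing assumptions are the following.
\begin{description}
\item[A1] $\Omega\subseteq\R^n$ is open, and $f:\Omega\to\R^m$ has a
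  locally Lipschitz derivative;
\item[A2] $K\subset\R^m$ is a closed, convex, pointed cone, and $e$ is an
  interior point of $K$.
\end{description}
With $K^*$ the positive dual cone of $K$, put
\begin{gather*}
  H=\set{b\in\R^m:\inner eb=1},\qquad B=K^*\cap H,\\
  \varphi(y)=\max_{b\in B}\inner by,\qquad A(x)=Df(x)^T.
\end{gather*}
The base $B$ is compact and convex, and has nonempty interior relative to
$H$. Every subset $B$ of $H$ with these properties comes from a cone as in
A2, namely from $K=\set{y:\inner by\geq0\ \forall b\in B}$. The map $f$ is
\emph{$K$-convex} if $\inner b{f(\cdot)}$ is convex for all $b\in B$. The
letter $C$ denotes constants which may change from line to line.

\begin{definition}[\cite{Mukai,FS,GS}]
  The steepest descent direction of $f$ at $x\in\Omega$ is
  \begin{align}
    \label{eq:sdd}
    \Lambda f(x)=\argmin_{v\in\R^n}\;\varphi(Df(x)v)+\frac12\norm v^2,
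  \end{align}
  and $\theta_f(x)$ is the optimal value of this problem.
\end{definition}

The definition in~\cite{GS} allows other compact generators of $K^*$; we
use a base, as in~\cite{CLTY}. For $K=\R^m_+$ and $e=(1,\dots,1)$, the set
$B$ is the unit simplex and \eqref{eq:sdd} is the direction studied
in~\cite{Svaiter}. For the semidefinite cone and $e=I$, the function
$\varphi$ is the largest eigenvalue.

By the minimax theorem, $p(x):=-\Lambda f(x)$ is the point of $A(x)B$
nearest to the origin, and $\theta_f(x)=-\norm{p(x)}^2/2$. Thus $p(x)$ is
the only point of $A(x)B$ such that
\begin{align}
  \label{eq:vi}
  \inner{p(x)}{A(x)b-p(x)}\geq0\qquad\forall b\in B.
\end{align}
Let $S(x)=\set{b\in B:A(x)b=p(x)}$, and fix an arbitrary selection
$b_x\in S(x)$.

\begin{definition}
  We say that $\Lambda f$ is \emph{$\eta$-H\"older at $x$} if
  $\norm{\Lambda f(y)-\Lambda f(x)}=O(\norm{y-x}^\eta)$ as $y\to x$, and
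  \emph{calm at $x$} if this holds with $\eta=1$. The \emph{pointwise
  exponent} $\eta_f(x)$ is the supremum of those $\eta\in(0,1]$ for which
  $\Lambda f$ is $\eta$-H\"older at $x$.
\end{definition}

We will need a form of the estimate of~\cite{Svaiter} that keeps track of
the multipliers.

\begin{lemma}
  \label{lm:basic}
  Let $x,y\in\Omega$, $b\in S(x)$, $b'\in S(y)$ and $E=A(y)-A(x)$. Then
  \begin{align}
    \label{eq:res}
    A(x)(b'-b)&=p(y)-p(x)-Eb',\\
    \label{eq:basic}
    \norm{p(y)-p(x)}^2&\leq\norm{Eb}^2+2\inner{p(x)}{E(b-b')}.
  \end{align}
\end{lemma}

\begin{proof}
  Write $p=p(x)$ and $p'=p(y)$. We have $A(x)b'=p'-Eb'$, which
  gives~\eqref{eq:res}, and $A(y)b=p+Eb$. Use \eqref{eq:vi} at $x$ with
  $b'$ and at $y$ with $b$. The sum of the two inequalities is
  \[
    \norm{p'-p}^2\leq\inner{p'}{Eb}-\inner p{Eb'}
    =\inner{p'-p}{Eb}+\inner p{E(b-b')}.
  \]
  Now use $2\inner{p'-p}{Eb}\leq\norm{p'-p}^2+\norm{Eb}^2$.
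\end{proof}

\begin{corollary}
  \label{cr:littleo}
  The map $\Lambda f$ is locally H\"older continuous with exponent $1/2$.
  Moreover, at each $x\in\Omega$,
  \[
    \norm{\Lambda f(y)-\Lambda f(x)}=o(\norm{y-x}^{1/2})\qquad(y\to x).
  \]
\end{corollary}

\begin{proof}
  In \eqref{eq:basic} take $b'=b_y$ and let $b$ be its projection onto
  $S(x)$. For $x,y$ in a closed ball contained in $\Omega$ this gives
  \begin{align}
    \label{eq:dist}
    \norm{p(y)-p(x)}^2\leq C\norm{y-x}^2+C\norm{y-x}\dist(b_y,S(x)).
  \end{align}
  The first claim follows because $B$ is bounded. Since $p$ and $A$ are
  continuous, all cluster points of $b_y$ as $y\to x$ lie in $S(x)$. So
  the distance in \eqref{eq:dist} tends to zero.
\end{proof}

\section{Points where the exponent $1/2$ can be improved}
\label{sec:upper}

We begin with two positive results, which Section~\ref{sec:example} will
show to be sharp. Below, $C^{2,\alpha}$ is the class of maps with locally
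$\alpha$-H\"older second derivatives, and $\dim$ is Hausdorff dimension.
The first proof starts from the familiar semiconvexity of a maximum of
smooth functions (see~\cite{CS}).

\begin{theorem}
  \label{th:dim}
  Suppose that $f$ is of class $C^{2,\alpha}$, $0<\alpha\leq1$. Then
  \begin{align}
    \label{eq:dim}
    \dim\set{x\in\Omega:\eta_f(x)\leq\beta}\leq n-1+\frac{2\beta-1}\alpha
    \qquad\text{for }\ \frac12\leq\beta\leq\frac{1+\alpha}2.
  \end{align}
  In particular, $\eta_f\geq(1+\alpha)/2$ almost everywhere.
\end{theorem}

\begin{proof}
  It suffices to work in the interior of a closed cube $W\subset\Omega$
  with sides parallel to the coordinate vectors $\ee_1,\dots,\ee_n$. Let
  $q(x,b)=-\norm{A(x)b}^2/2$. The gradient $\nabla_xq(\cdot,b)$ is bounded
  and $\alpha$-H\"older on $W$, uniformly in $b\in B$. For $x,y\in W$ set
  \[
    \zeta(x)=\nabla_xq(x,b)\big|_{b=b_x},\qquad
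    \psi_x(y)=\theta_f(y)-\theta_f(x)-\inner{\zeta(x)}{y-x}.
  \]
  By \eqref{eq:vi} at $y$,
  \[
    \theta_f(y)-q(y,b_x)\geq\frac12\norm{A(y)b_x-p(y)}^2
    \geq\frac14\norm{p(y)-p(x)}^2-C\norm{y-x}^2.
  \]
  Expanding $q(\cdot,b_x)$ at $x$, where its value is $\theta_f(x)$, we get
  \begin{align}
    \label{eq:psi}
    \psi_x(y)\geq\frac14\norm{p(y)-p(x)}^2-C\norm{y-x}^{1+\alpha}.
  \end{align}
  Since $\psi_x(y)+\psi_y(x)=\inner{\zeta(y)-\zeta(x)}{y-x}$, it follows
  that, within $W$,
  \begin{gather}
    \label{eq:psiup}
    \psi_x(y)\leq\inner{\zeta(y)-\zeta(x)}{y-x}+C\norm{y-x}^{1+\alpha},\\
    \label{eq:mono}
    \zeta_i(x+s\ee_i)-\zeta_i(x)\geq-Cs^\alpha\qquad(s\geq0).
  \end{gather}

  Fix $d\in(0,1)$ and let $r=2^{-k}$. Call an edge
  $[z,z+r\ee_i]\subset W$ of the grid $r\mathbb Z^n$ \emph{steep} if
  $\zeta_i(z+r\ee_i)-\zeta_i(z)>r^{\alpha d}$. Suppose that a grid line
  contains $N\geq1$ steep edges, separated by gaps of lengths
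  $s_1,\dots,s_{N-1}\geq0$. Both $\zeta$ and $\sum s_j$ are bounded, so
  \eqref{eq:mono} and the concavity of $s^\alpha$ give
  \[
    Nr^{\alpha d}\leq C+C\sum_js_j^\alpha\leq CN^{1-\alpha}.
  \]
  Hence $N\leq Cr^{-d}$, and there are at most $Cr^{-(n-1+d)}$ steep edges
  in all. Let $G_k$ be the set of points within distance $2nr$ of a steep
  edge, and let $G$ be the set of points lying in infinitely many $G_k$.
  Each $G_k$ is covered by at most $C2^{k(n-1+d)}$ balls of radius
  $C2^{-k}$. Therefore $\dim G\leq n-1+d$.

  Let $x\notin G$ be interior to $W$, and let $k$ be large. Choose a grid
  point $z$ with $\norm{x-z}_\infty\leq r/2$, and denote by $y_j$ the $2n$
  points $z\pm nr\ee_i$. No edge of a segment $[z,y_j]$ is steep, so
  $\psi_z(y_j)\leq Cr^{1+\alpha d}$ by~\eqref{eq:psiup}. Every $y$ with
  $\norm{y-z}_\infty\leq r$ is a convex combination $\sum\lambda_jy_j$,
  and by~\eqref{eq:psi}
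  \[
    \psi_z(y)=\sum_j\lambda_j\psi_z(y_j)-\sum_j\lambda_j\psi_y(y_j)
    \leq Cr^{1+\alpha d}.
  \]
  One more use of \eqref{eq:psi} gives
  $\norm{p(y)-p(z)}\leq Cr^{(1+\alpha d)/2}$. This applies to all $y$ with
  $\norm{y-x}\leq r/2$, including $x$, and to all large $k$. Thus
  $\eta_f(x)\geq(1+\alpha d)/2$.

  If $\beta<(1+\alpha)/2$, we obtain \eqref{eq:dim} by letting $d$
  decrease to $(2\beta-1)/\alpha$. For $\beta=(1+\alpha)/2$ the bound
  is~$n$ and there is nothing to prove.
\end{proof}

The gain in Theorem~\ref{th:dim} disappears as $\alpha\to0$. In low
dimensions, however, two continuous derivatives are enough to produce
points of differentiability. We will use two classical facts. By
Stepanov's theorem \cite[3.1.9]{Federer}, a map between Euclidean spaces
is differentiable at almost every point at which it is calm. By a theorem
of Chabrillac and Crouzeix~\cite{CC}, a real function on a cube which is
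nondecreasing in each variable is (Fr\'echet) differentiable almost
everywhere.

\begin{theorem}
  \label{th:low}
  Suppose that $f$ is of class $C^2$, and that $m\leq4$ or $n=1$. Then
  $\Lambda f$ is differentiable at almost every point of a dense open
  subset of $\Omega$.
\end{theorem}

\begin{proof}
  The rank of the restriction of $A(x)$ to $e^\perp$ is lower
  semicontinuous, hence locally constant on a dense open set. Consider a
  small ball on which it is constant; there the kernel and the range of
  the restriction are $C^1$ functions of $x$. By Stepanov's theorem, it is
  enough to prove that $p$ is calm at almost every point of a dense open
  subset of the ball. The assumption on $m$ and $n$ leaves three cases.

  \emph{The rank is at most one.} Choose a $C^1$ unit vector $u(x)$ with
  $A(x)e^\perp\subseteq\R u(x)$. The component $a(x)$ of $A(x)b$
  orthogonal to $u(x)$ does not depend on $b\in B$, and
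  \[
    A(x)B=a(x)+\bigl[-\varphi(-Df(x)u(x)),\,\varphi(Df(x)u(x))\bigr]\,u(x).
  \]
  The endpoints of the interval are Lipschitz in $x$. So is the point of
  the interval nearest to $0$, and therefore so is $p$.

  \emph{The kernel is trivial} (compare \cite[Lemma~1]{HC}).
  By~\eqref{eq:res},
  \[
    \norm{b_x-b_y}\leq C\bigl(\norm{p(y)-p(x)}+\norm{y-x}\bigr),
  \]
  and then \eqref{eq:basic} shows that $p$ is Lipschitz.

  \emph{The kernel is a line.} As the ball is small, this line is spanned
  by a $C^1$ vector $w(x)$ with $\inner{w_0}{w(x)}=1$ for a fixed $w_0$.
  Put
  \[
    t(x)=\inner{w_0}{b_x},\qquad
    \sigma(x,y)=\inner{p(x)}{(A(y)-A(x))w(x)}.
  \]
  The vector $b_x-b_y-(t(x)-t(y))w(x)$ lies in $e^\perp\cap w_0^\perp$,
  where $A(x)$ is injective. By \eqref{eq:res}, its norm is at most
  $C(\norm{p(y)-p(x)}+\norm{y-x})$. Inserting this in \eqref{eq:basic} and
  using Young's inequality, we get
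  \begin{align}
    \label{eq:corank}
    \norm{p(y)-p(x)}^2\leq C\norm{y-x}^2+4\bigl(t(x)-t(y)\bigr)\sigma(x,y).
  \end{align}
  Define a continuous vector field $g$ by
  $g_i(x)=\inner{p(x)}{(\partial_iA(x))w(x)}$, and let $\Delta_x(r)$ be
  the maximum of $\norm{p(y)-p(x)}$ over $\norm{y-x}\leq r$. With
  $r=\norm{y-x}$,
  \begin{align}
    \label{eq:sigma}
    \Bigl|\sigma(x,y)-\int_0^1\inner{g(x+s(y-x))}{y-x}\,ds\Bigr|
    \leq Cr\bigl(r+\Delta_x(r)\bigr).
  \end{align}
  The interior of $\set{g=0}$ and the set $\set{g\neq0}$ together form a
  dense open subset of the ball. If $x$ is in the first one, then
  \eqref{eq:corank}, \eqref{eq:sigma} and the boundedness of $t$ give
  $\Delta_x(r)^2\leq Cr(r+\Delta_x(r))$ for small $r$. So $p$ is calm
  at~$x$.

  If $g(\bar x)\neq0$, choose orthonormal coordinates in which all
  components of $g(\bar x)$ are positive. By \eqref{eq:sigma}, there are
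  $c>0$ and a cube around $\bar x$ in which $\sigma(x,y)\geq c\norm{y-x}$
  whenever $y\geq x$ componentwise. For such $x,y$ the right-hand side of
  \eqref{eq:corank}, being nonnegative, forces
  $t(y)-t(x)\leq C\norm{y-x}$. Hence $C\sum_ix_i-t(x)$ is nondecreasing in
  each variable, and $t$ is differentiable almost everywhere in the cube.
  Wherever $t$ is differentiable, \eqref{eq:corank} shows that $p$ is
  calm.
\end{proof}

\section{A direction with exponent $1/2$ at every point}
\label{sec:example}

We now come to the main result. Its first item shows that, in general,
the estimate of Corollary~\ref{cr:littleo} cannot be improved at even one
point, and that the dimensions in Theorem~\ref{th:low} cannot be
increased. Its second item shows that Theorem~\ref{th:dim} is sharp.

\begin{theorem}
  \label{th:example}
  Let $n\geq2$, $\Omega=(-1,1)\times\R^{n-1}$ and $e=(1,0,0,0,0)$.
  \begin{enumerate}
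  \item Let $\mu:(0,\infty)\to(0,\infty)$ satisfy $\mu(t)=o(\sqrt t)$ as
    $t\to0$. There are a cone $K\subset\R^5$ satisfying A2 and a
    $K$-convex $C^2$ map $f:\Omega\to\R^5$ such that
    \[
      \limsup_{y\to x}
      \frac{\norm{\Lambda f(y)-\Lambda f(x)}}{\mu(\norm{y-x})}=\infty
      \qquad\text{for every }x\in\Omega.
    \]
    For $\mu(t)=\sqrt t/\log(2+1/t)$ this gives $\eta_f\equiv1/2$.
  \item Let $0<\alpha\leq1$. There are a cone $K\subset\R^5$ satisfying A2
    and a $K$-convex $C^{2,\alpha}$ map $f:\Omega\to\R^5$ such that
    $\eta_f\leq(1+\alpha)/2$ everywhere and \eqref{eq:dim} is an equality
    for every $\beta\in[1/2,(1+\alpha)/2]$.
  \end{enumerate}
\end{theorem}

The cone will be encoded by a convex function $h$ of three variables, and
the objective by a function $\omega$ of one variable. We will repeatedly
add to $h$ a slightly rounded crease which follows the current solution,
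and make $\omega$ oscillate across it. The crease is tilted so that a
change of size $\eps^2$ in $\omega$ moves the solution by an amount of
order at least $\eps$.

Let $Q=[-1,1]^3$ and $h_0(z)=\norm z^2$. The $C^1$ norm of a function is
the largest of the sup norms of the function and of its first partial
derivatives. The $C^{1,\alpha}$ norm adds to it the $\alpha$-H\"older
seminorm of the derivative, and $C^{1,0}$ means $C^1$. A pair
$(h,\omega)\in C^1(Q)\times C^1([-1,1])$ is \emph{admissible} if
\begin{align}
  \label{eq:adm}
  h\text{ is convex},\qquad\norm{h-h_0}_{C^1}\leq1,\qquad
  \norm\omega_{C^1}\leq1.
\end{align}
To such a pair we associate
\begin{gather*}
  B=\bigl\{(1,a_0,a)\in\R^5:\ \abs{a_0}\leq7,\ \norm a_\infty\leq3,\
  a_0+\inner az\leq h(z)\ \ \forall z\in Q\bigr\},\\
  f(x)=\Bigl(3x_1^2-11x_1,\ x_1,\ \frac{x_1^2}2,\
  \int_0^{x_1}\omega(s)\,ds,\ x_2\Bigr).
\end{gather*}

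\begin{lemma}
  \label{lm:model}
  For an admissible pair, $B$ is the base associated with a cone $K$
  satisfying A2, and $f$ is $K$-convex and $C^2$. Moreover,
  $\Lambda f(x)=(v(x_1),0,\dots,0)$ for a map $v:[-1,1]\to\R^2$ with
  $\abs{v_2}<v_1$. With $\xi=v_2/v_1$,
  \begin{align}
    \label{eq:stat}
    v_2(s)+\partial_3h\bigl(s,\omega(s),\xi(s)\bigr)=0.
  \end{align}
  If $\tilde v$ corresponds to another admissible pair
  $(\tilde h,\tilde\omega)$, then
  \begin{align}
    \label{eq:stab}
    \norm{\tilde v(s)-v(s)}^2\leq
    72\bigl(\norm{\tilde h-h}_\infty+3\norm{\tilde\omega-\omega}_\infty\bigr).
  \end{align}
\end{lemma}

\begin{proof}
  The set $B$ is compact and convex. As $h\geq-1$, the point
  $(1,-2,0,0,0)$ is interior to $B$ relative to $H$. For $b\in B$, the
  only possibly nonzero entry of the Hessian of $\inner bf$ is the first
  diagonal one, $6+a_1+a_2\omega'(x_1)\geq0$. So $f$ is $K$-convex.

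  By \eqref{eq:adm}, $\norm{\nabla h(z)}_\infty\leq3$ and
  $\abs{h(z)-\inner{\nabla h(z)}z}\leq7$ on $Q$. Hence all tangent planes
  of $h$ occur in the definition of $B$, and
  $\varphi(y_0,1,z)=y_0+h(z)$ for $y_0\in\R$, $z\in Q$.

  Let $x_1=s$; the formula for $Df$ makes sense also for $s=\pm1$. Only
  the first two components of the minimizer in \eqref{eq:sdd} can be
  nonzero. Let $J_s(u)$, $u\in\R^2$, be the function minimized there,
  restricted to these components. On the sector
  $\Sigma=\set{\abs{u_2}\leq u_1}$ we have $J_s(0)=0$ and
  \[
    J_s(u)=u_1\bigl(6s-11+h(s,\omega(s),u_2/u_1)\bigr)+\frac12\norm u^2
    \qquad(u\neq0).
  \]
  Let $v(s)$ minimize $J_s$ on $\Sigma$. It is not $0$, because
  $6s-11+h(s,\omega(s),0)\leq-2$. The derivative
  $\partial J_s/\partial u_2=u_2+\partial_3h$ is positive on the upper
  edge of $\Sigma$ and negative on the lower one. Thus $v(s)$ is interior
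  to $\Sigma$, satisfies \eqref{eq:stat}, and by convexity minimizes $J_s$
  on $\R^2$.

  Finally, $J_s(u)\geq\norm u^2/2-18\norm u$ on $\Sigma$, so $v(s)$ and
  $\tilde v(s)$ have norm at most $36$. Strong convexity gives
  \[
    \norm{\tilde v(s)-v(s)}^2\leq
    (J_s-\tilde J_s)(\tilde v(s))+(\tilde J_s-J_s)(v(s)),
  \]
  and \eqref{eq:stab} follows.
\end{proof}

An admissible pair is \emph{regular} if $h$ and $\omega$ are $C^\infty$ up
to the boundary, $\nabla^2h$ is positive definite on $Q$, and both
inequalities in \eqref{eq:adm} are strict. For a regular pair, $v$ and
$\xi$ are $C^\infty$ on $[-1,1]$. This follows from the implicit function
theorem, since $\nabla^2J_s\succeq I$.

\begin{lemma}
  \label{lm:step}
  Let $(h,\omega)$ be regular, $0\leq\alpha\leq1$ and $\delta>0$. There is
  $c>0$ with the following property. For each integer $N\geq1$ and each
  $r$ such that $0<r\leq1/(4N)$ and $N^\alpha r\leq c$, there is a regular
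  pair $(\tilde h,\tilde\omega)$ satisfying
  \begin{gather}
    \label{eq:close}
    \norm{\tilde h-h}_{C^1}+\norm{\tilde\omega-\omega}_{C^{1,\alpha}}
    \leq\delta,\\
    \label{eq:jump}
    \norm{\tilde v(j/N+r)-\tilde v(j/N)}>c\sqrt{N^{-\alpha}r},
    \qquad j=-N,\dots,N-1.
  \end{gather}
\end{lemma}

\begin{proof}
  No constant in this proof depends on $N$, $r$ or $j$. For
  $\kappa\in(0,1]$ define $\eps\in(0,1]$ by
  $\eps^2=\kappa N^{-1-\alpha}\sin(2\pi Nr)$, so that
  \begin{align}
    \label{eq:eps}
    4\kappa N^{-\alpha}r\leq\eps^2\leq2\pi r.
  \end{align}
  Let
  \begin{gather*}
    T(z)=z_2-\omega(z_1)+\eps\bigl(z_3-\xi(z_1)\bigr),\qquad
    \rho(t)=\sqrt{t^2+\eps^4}-\eps^2,\\
    \tilde h=h+\kappa\,\rho\circ T,\qquad
    \tilde\omega(s)=\omega(s)+\kappa N^{-1-\alpha}\sin(2\pi Ns).
  \end{gather*}
  The function $T$ and its first two derivatives are bounded on $Q$
  independently of $\eps$, while $0\leq\rho(t)\leq\abs t$,
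  $\abs{\rho'}\leq1$ and $\rho''\geq0$. Therefore the left-hand side of
  \eqref{eq:close} is at most $C\kappa$, and
  \[
    \nabla^2\tilde h=\nabla^2h+\kappa\rho''(T)\,\nabla T\otimes\nabla T
    +\kappa\rho'(T)\nabla^2T\succeq\nabla^2h-C\kappa I,
  \]
  with $C$ independent of $\kappa$. We fix $\kappa$ so small that, for all
  $N$ and $r$, the new pair is regular and satisfies~\eqref{eq:close}.

  At $s=j/N$ we have $\tilde\omega(s)=\omega(s)$. Hence
  $\tilde J_s\geq J_s$ on $\Sigma$, with equality at $v(s)$, and so
  \begin{align}
    \label{eq:same}
    \tilde v(j/N)=v(j/N).
  \end{align}

  At $s=j/N+r$ we have $\tilde\omega(s)=\omega(s)+\eps^2$. We omit the
  argument $s$ and write $\Delta=\norm{\tilde v-v}$. Since
  $\abs{\tilde\xi}<1$ and $v_1$ has a positive minimum on $[-1,1]$,
  \[
    \abs{\tilde\xi-\xi}
    =\frac{\abs{(\tilde v_2-v_2)-\tilde\xi(\tilde v_1-v_1)}}{v_1}
    \leq C\Delta.
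  \]
  For the new pair, equation \eqref{eq:stat} reads
  \[
    \tilde v_2+\partial_3h(s,\omega+\eps^2,\tilde\xi)
    +\kappa\eps\,\rho'\bigl(\eps^2+\eps(\tilde\xi-\xi)\bigr)=0.
  \]
  Subtract the same equation for the old pair. As $\partial_3h$ is
  Lipschitz on $Q$,
  \[
    \kappa\eps\,\rho'\bigl(\eps^2+\eps(\tilde\xi-\xi)\bigr)
    \leq C(\Delta+\eps^2).
  \]
  Either $\abs{\tilde\xi-\xi}\geq\eps/2$, or the left-hand side is at
  least $\kappa\eps\rho'(\eps^2/2)=\kappa\eps/\sqrt5$. In both cases
  $\Delta\geq c'\eps-\eps^2$ for a constant $c'>0$. Together with
  \eqref{eq:same}, \eqref{eq:eps} and the Lipschitz continuity of $v$,
  this yields
  \begin{align*}
    \norm{\tilde v(j/N+r)-\tilde v(j/N)}
    &\geq c'\eps-Cr\\
    &\geq\bigl(2c'\sqrt\kappa-C\sqrt{N^\alpha r}\,\bigr)
      \sqrt{N^{-\alpha}r}.
  \end{align*}
  Any $c>0$ with $c+C\sqrt c<2c'\sqrt\kappa$ has the required property.
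\end{proof}

What remains is a condensation of singularities.

\begin{proof}[Proof of Theorem~\ref{th:example}]
  For item 1, put $\alpha=0$ and $d_k=1$ for all $k\geq1$. For item 2, let
  $(d_k)$ run through the rationals $d\in(0,1]$ with $\alpha d<1$, taking
  each of them infinitely often.

  Start with the regular pair $(h_0,\omega_0)$, where $\omega_0=0$, and
  with $\delta_1=1$. At step $k$, Lemma~\ref{lm:step} applied to
  $(h_{k-1},\omega_{k-1})$ and $\delta_k$ provides a constant $c_k$. We
  then choose an integer $N_k>k$ and set
  \[
    \ell_k=N_k^{-1/d_k},\qquad r_k=\ell_k/4.
  \]
  Since $d_k\leq1$ and $\alpha d_k<1$, the conditions of the lemma on
  $(N_k,r_k)$ hold once $N_k$ is large; further lower bounds on $N_k$ are
  imposed below. Let $(h_k,\omega_k)$ be the resulting pair. There are
  finitely many inequalities in \eqref{eq:jump}, and they are strict. By
  \eqref{eq:stab} we can choose $\delta_{k+1}\leq\delta_k/2$ so that they
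  remain true for each admissible pair within distance $2\delta_{k+1}$ of
  $(h_k,\omega_k)$, in the norm of~\eqref{eq:close}.

  The pairs converge in $C^1\times C^{1,\alpha}$ to an admissible pair,
  which is within $2\delta_{k+1}$ of $(h_k,\omega_k)$ for every $k$. Let
  $K$, $f$ and $v$ be associated with this limit. The map $f$ is
  $K$-convex and has the stated smoothness, and $v$ satisfies the
  inequalities \eqref{eq:jump} of all the steps. Put
  \[
    I_k=\bigcup_{j=-N_k}^{N_k-1}[\,j/N_k,\ j/N_k+\ell_k\,].
  \]
  If $s$ lies in the $j$th of these intervals, the triangle inequality
  shows that one of $j/N_k$ and $j/N_k+r_k$ is a point $s_k$ with
  \begin{align}
    \label{eq:osc}
    0<\abs{s_k-s}\leq\ell_k,\qquad
    \norm{v(s_k)-v(s)}\geq\frac{c_k}4\,\ell_k^{(1+\alpha d_k)/2}.
  \end{align}
  Note that $\ell_k\to0$. So, if $\abs s<1$, then $\abs{s_k}<1$ when $k$
  is large.

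  In item 1 we have $I_k=[-1,1]$. Take $N_k$ so large that
  $\mu(t)\leq c_k\sqrt t/k$ for $0<t\leq\ell_k$. Then \eqref{eq:osc} gives
  $\norm{v(s_k)-v(s)}\geq(k/4)\,\mu(\abs{s_k-s})$ for every $s$ and every
  $k$, which proves this item.

  In item 2, take $N_k$ so large that $\ell_k^{1/k}\leq c_k$ and, for
  $k\geq2$, $N_k\geq\max\set{N_{k-1}^k,\,3/\ell_{k-1}}$. Then
  \eqref{eq:osc} gives
  \[
    \norm{v(s_k)-v(s)}\geq\tfrac14\abs{s_k-s}^{(1+\alpha d_k)/2+1/k}
    \qquad(s\in I_k).
  \]
  Consequently, for each value $d$ of the sequence $(d_k)$ and each
  $x\in\Omega$,
  \[
    x_1\in F_d:=\bigcap_{k\,:\,d_k=d}I_k
    \quad\Longrightarrow\quad\eta_f(x)\leq\frac{1+\alpha d}2.
  \]
  If $\alpha<1$, then $F_1=[-1,1]$ and $\eta_f\leq(1+\alpha)/2$
  everywhere. If $\alpha=1$, this inequality holds by definition.

  The dimension of $F_d$ for $d<1$ is classical
  \cite[Example~4.7]{Falconer}: if the $i$th set of a sequence consists of
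  intervals of length $n_i^{-1/d}$ placed with period $1/n_i$, and
  $n_{i+1}\geq\max\set{n_i^i,3n_i^{1/d}}$, then the intersection has
  dimension $d$. Hence
  $\dim\bigl((F_d\times\R^{n-1})\cap\Omega\bigr)\geq n-1+d$. For
  $\beta>1/2$, letting $d$ increase to $(2\beta-1)/\alpha$ gives equality
  in~\eqref{eq:dim}. Since $0$ belongs to every $F_d$, we have
  $\eta_f=1/2$ on the hyperplane $x_1=0$, which settles the case
  $\beta=1/2$.
\end{proof}

A cone for which $\Lambda f$ is nowhere calm cannot be semialgebraic.
Indeed, for semialgebraic $B$ the point of $AB$ nearest to the origin is a
semialgebraic function of the matrix $A$. It is therefore $C^1$ on each
manifold of a finite stratification of the space of matrices. On a dense
open subset of $\Omega$ the matrix $A(x)$ stays locally in one stratum,
and there $\Lambda f$ is locally Lipschitz. For the usual cones, then, the
question is how bad a single point can be.

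\section{The optimal pointwise exponent of a given cone}
\label{sec:cone}

We say that $B$ \emph{has error bounds of order} $\gamma\in(0,1]$ if, for
each affine subspace $V\subseteq H$ which meets $B$, there is $C$ such that
\begin{align}
  \label{eq:eb}
  \dist(b,B\cap V)\leq C\dist(b,V)^\gamma\qquad\forall b\in B.
\end{align}

\begin{theorem}
  \label{th:cone}
  Let $0<\gamma\leq1$ and $\eta=1/(2-\gamma)$. For $K$ and $e$ as in A2,
  the following are equivalent:
  \begin{enumerate}
  \item $B$ has error bounds of order $\gamma$;
  \item for every $n$ and every $f$ satisfying A1, $\Lambda f$ is
    $\eta$-H\"older at each point of $\Omega$;
  \item for every $K$-convex quadratic map $f:\R^{2m+1}\to\R^m$,
    $\Lambda f$ is $\eta$-H\"older at the origin.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Assume item 1, fix $x$, and let $V=\set{b\in H:A(x)b=p(x)}$, so that
  $B\cap V=S(x)$. For $y$ near $x$ we have
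  $\Delta:=\norm{p(y)-p(x)}+\norm{y-x}\leq1$ and, by~\eqref{eq:res},
  \[
    \dist(b_y,V)\leq C\norm{A(x)b_y-p(x)}\leq C\Delta.
  \]
  Now \eqref{eq:dist} and \eqref{eq:eb} give
  $\Delta^2\leq C\norm{y-x}\Delta^\gamma$, which proves item 2. Clearly
  item 2 implies item 3.

  Assume item 3, and let $V\subseteq H$ be an affine subspace containing a
  point $b_0\in B$. Let $P$ be the orthogonal projection onto
  $(V-b_0)^\perp$, and define a linear map by $Rb=P(b-\inner eb b_0)$.
  Then $\norm{Rb}=\dist(b,V)$ for $b\in H$. With $M=\max_{b\in B}\norm b$
  and $x=(s,u,w)\in\R\times\R^m\times\R^m$, set
  \begin{align}
    \label{eq:quad}
    f(x)=s(e-w)+R^Tu+\frac M2\norm x^2\,e.
  \end{align}
  This map is $K$-convex, because the Hessian of $s\inner wb$ has norm
  $\norm b\leq M$. For $b\in B$,
  \[
    A(0,0,w)b=(1-\inner wb,\ Rb,\ Mw),
  \]
  and in particular $p(0)=(1,0,0)$.

  Take $\bar b\in B\setminus V$. Let $b^*$ be its projection onto
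  $B\cap V$ and $\nu=(\bar b-b^*)/\norm{\bar b-b^*}$. The constants below
  do not depend on $\bar b$. For $t>0$, let $b(t)$ attain the maximum in
  \[
    G(t)=\max_{b\in B}\;\inner\nu{b-b^*}-\frac{\norm{Rb}^2}{2t},
  \]
  and let $w(t)=t(\nu-\inner\nu{b(t)}e)$. The optimality condition for
  $b(t)$ is
  \[
    \inner{Rb(t)}{R(b-b(t))}-t\inner\nu{b-b(t)}\geq0\qquad\forall b\in B.
  \]
  Since $\inner{w(t)}b=t\inner\nu{b-b(t)}$ on $B$, this is exactly
  condition \eqref{eq:vi} for
  \[
    p(0,0,w(t))=(1,\ Rb(t),\ Mw(t)).
  \]
  As $\norm{w(t)}\leq Ct$, item 3 gives $\norm{Rb(t)}\leq Ct^\eta$ for
  small $t$. This extends to all $t>0$ because $B$ is bounded.

  Using $b(t)$ as a trial point for $G(t/2)$, we find
  \[
    G(t)-G(t/2)\leq\frac{\norm{Rb(t)}^2}{2t}\leq Ct^{2\eta-1}.
  \]
  Moreover $0\leq G(t)\leq\inner\nu{b(t)-b^*}$. The cluster points of
  $b(t)$ as $t\to0$ lie in $B\cap V$, where $\inner\nu{\cdot-b^*}\leq0$,
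  so $G(t)\to0$. Since $2\eta>1$, summation over $t,t/2,t/4,\dots$ yields
  $G(t)\leq Ct^{2\eta-1}$. Therefore
  \[
    \dist(\bar b,B\cap V)=\inner\nu{\bar b-b^*}
    \leq Ct^{2\eta-1}+\frac{\norm{R\bar b}^2}{2t}.
  \]
  The choice $t=\norm{R\bar b}^{1/\eta}$ gives \eqref{eq:eb}, because
  $2-1/\eta=\gamma$.
\end{proof}

We close by combining this theorem with known error bounds.

\begin{corollary}
  \label{cr:cones}
  In each item, $f$ ranges over the maps satisfying A1, in any number of
  variables.
  \begin{enumerate}
  \item $\Lambda f$ is calm at every point for every $f$ if and only if
    $K$ is polyhedral. In that case, which includes MO, $\Lambda f$ is
    differentiable almost everywhere.
  \item For the Lorentz cone
    $K=\set{(y_0,y)\in\R\times\R^{m-1}:\norm y\leq y_0}$, with $m\geq3$
    and $e=(1,0)$, every $\Lambda f$ is $2/3$-H\"older at every point.
  \item For the cone of positive semidefinite $k\times k$ matrices, with
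    $k\geq2$ and $e=I$, every $\Lambda f$ is $2^{k-1}/(2^k-1)$-H\"older at
    every point.
  \item For the exponential cone, that is, the closure of
    \[
      \set{y\in\R^3:y_2>0,\ y_2\exp(y_1/y_2)\leq y_3},
    \]
    and any interior point $e$, no exponent larger than $1/2$ holds for
    all $f$.
  \end{enumerate}
  In each of items 2--4, the stated exponent equals $\eta_f(0)$ for some
  $K$-convex quadratic map $f$.
\end{corollary}

\begin{proof}
  A polytope has error bounds of order $1$, by Hoffman's
  theorem~\cite{Hoffman}. With Stepanov's theorem, this gives the claims
  for polyhedral cones. The converse is in the spirit of Klee's
  characterizations of polyhedra~\cite{Klee}. Suppose that $B$ has error
  bounds of order $1$ and infinitely many extreme points. Take extreme
  points $b_j\to b$ with $b_j\neq b$. After passing to a subsequence,
  there are orthonormal vectors $u_1,\dots,u_l$ such that
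  \[
    b_j=b+\sum_{i=1}^lt_{ij}u_i,\qquad t_{ij}>0,\qquad
    t_{i+1,j}/t_{ij}\to0\quad(i<l,\ j\to\infty).
  \]
  To see this, let $u_1$ be a limit of $(b_j-b)/\norm{b_j-b}$, and repeat
  with the components orthogonal to $u_1$ until they vanish. For
  $V_i=b+\operatorname{span}\set{u_1,\dots,u_i}$, the error bound gives
  $\dist(b_j,B\cap V_i)=o(t_{ij})$. So there is $a_i\in B\cap V_i$ with
  $\inner{a_i-b}{u_i}>0$. Solving the triangular system
  $b_j-b=\sum_i\lambda_{ij}(a_i-b)$, we find
  $\lambda_{ij}/t_{ij}\to1/\inner{a_i-b}{u_i}$. For large $j$, then, $b_j$
  is in the relative interior of the simplex with vertices
  $b,a_1,\dots,a_l$, and is not extreme. This contradiction proves item 1.

  For the other items, note that the map \eqref{eq:quad} does not depend
  on $\gamma$. Thus, if one subspace $V$ violates \eqref{eq:eb} for all
  $\gamma>\gamma_0$, where $0\leq\gamma_0<1$, then this map has
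  $\eta_f(0)\leq1/(2-\gamma_0)$.

  In item 2, $B$ is a unit ball in $H$. If $V$ meets its relative
  interior, Slater's condition gives \eqref{eq:eb} with $\gamma=1$, hence
  with $\gamma=1/2$. Otherwise $V$ touches $B$ at one point $b^*$ and lies
  in the tangent hyperplane there, so that
  $\norm{b-b^*}^2\leq2\dist(b,V)$ on $B$. Equality holds when $V$ is that
  hyperplane and $b$ is on the sphere. The best order is therefore $1/2$.

  In item 3, $B$ consists of the positive semidefinite matrices of trace
  one. Sturm~\cite{Sturm} proved that, for an affine subspace $V$ meeting
  $K$,
  \[
    \dist(X,K\cap V)\leq C\bigl(\dist(X,K)+\dist(X,V)\bigr)^{2^{1-k}}
  \]
  on bounded sets. So $B$ has error bounds of order $2^{1-k}$. For
  sharpness we use his example, normalized to trace one:
  \[
    V=\set{X\in H:X_{11}=0,\ X_{jj}=X_{j-1,k}\ \text{for }1<j<k}.
  \]
  The only point of $B\cap V$ is $\operatorname{diag}(0,\dots,0,1)$. For
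  $0<t<1$ let $u_k=1$, and $u_j=t^{2^{k-1-j}}$ for $j<k$. The matrix
  $X=uu^T/\norm u^2\in B$ satisfies all equations of $V$ except
  $X_{11}=0$. Hence $\dist(X,V)\leq Ct^{2^{k-1}}$, while
  $\dist(X,B\cap V)\geq X_{k-1,k}\geq t/k$.

  In item 4 we use the flatness which, as shown in~\cite{LLP}, rules out
  H\"olderian error bounds for the exponential cone. Here $b\in K^*$ if
  and only if $b_1s+b_2+b_3\exp(s)\geq0$ for all $s\in\R$. So
  $K^*\cap\set{b_3=0}$ is the ray through $(0,1,0)$, and
  $(-t,1,t\exp(-1/t))\in K^*$ for $t>0$. Rescale these points to lie in
  $B$, and let $V=H\cap\set{b_3=0}$. As $t\to0$, their distance to
  $B\cap V$ is at least $t/C$, and their distance to $V$ is
  $O(\exp(-1/t))$. Thus \eqref{eq:eb} fails for every $\gamma>0$.
\end{proof}

\end{document}
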